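\documentclass{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Norm}[2]{\left\Vert #1\right\Vert_{#2}}

\title[The price of the expected drift]{The price of the expected drift in linear SDEs with multiplicative noise: a minimax approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

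\begin{abstract}
We approximate, on a finite time interval, the solution of the scalar equation $dX=(aX+z)dt+XdW$, where $z$ is an adapted process, by solutions with a deterministic drift. The error is measured by an even convex running cost $F$ that vanishes only at $0$ and satisfies a doubling condition. The loss of a rule for selecting the drift is the worst ratio, over $z$, between the cost it achieves and the optimal one. Ascione and D'Onofrio showed that the expected value of $z$ need not be optimal in mean square. We compute its mean square loss exactly, and we prove that any rule, linear or not, with a smaller mean square loss has infinite loss for every cost $F$ that is not comparable to the square. We also show that the expected value has finite loss for $F$ if and only if $F(x)/x^2$ is almost increasing on $(0,\infty)$, and that otherwise no linear rule has finite loss. Finally, for $F(x)=|x|^p$ with $p>2$, the expected value is the best linear rule up to a factor that depends only on $p$ and tends to $1$ as $p\downarrow2$.
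\end{abstract}

\maketitle

\section{Introduction}

A common way to simplify a stochastic optimization problem is to replace its random data by their expected values. One then wants to know how far the resulting decision is from the optimum. In control theory, bounds on the ratio of the two costs go back to Witsenhausen \cite{Wit}, while in stochastic programming their difference is known as the value of the stochastic solution \cite{Birge}. Recent bounds for certainty equivalent policies can be found in \cite{BMNO}, and a worst-case ratio of costs is used as a design criterion in \cite{CEFRW}. Here we study a question of this kind for a stochastic equation whose control must be deterministic, a constraint also considered in \cite{HT,SW}.

The equation is
\begin{equation}\label{eq:SDE}
dX(t)=[a(t)X(t)+z(t)]dt+X(t)dW(t),\qquad t\in[0,T],
\end{equation}
with $a$ bounded and deterministic and $z$ adapted. Ascione and D'Onofrio \cite{AD} proposed to approximate $X$ by the solution $X_u$ that has the same initial value and a deterministic $u\in L^1(0,T)$ in place of $z$. For a running cost $F$ independent of time, their problem is to minimize
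\begin{equation*}
J_F[z,u]=\E\left[\int_0^T F(X(t)-X_u(t))dt\right].
\end{equation*}

The analogous problem with additive noise was treated by Ascione, D'Onofrio, Kostal and Pirozzi \cite{ADKP}. In that case the expected drift $u=\E z$ is optimal for the quadratic cost. For Equation \eqref{eq:SDE}, the paper \cite{AD} gives optimality conditions, constructs minimizing families by penalization, and reduces the quadratic problem to a Fredholm equation. It proves that $\E z$ is still optimal in mean square if $z$ is independent of $W$, and it exhibits a dependent drift for which this is false. To our knowledge, no general bound is available on the amount by which $\E z$ can fail.

The example of \cite{AD} suggests replacing the expected drift by the least squares drift. However, the cost function is often a modelling convenience, and one would like the approximation to stay reasonable when it is changed. We therefore ask: \emph{how much can be lost by using the expected drift, and can one do better in mean square without ruining the approximation for other costs?} We call a \emph{rule} any map $z\mapsto u$, and its \emph{loss} the worst ratio between the cost it achieves and $\inf_uJ_F[z,u]$. The worst case is taken over adapted drifts that may depend on $W$. All costs are even and convex, vanish only at $0$, and satisfy $F(2x)\le DF(x)$ for some constant $D$.

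We prove that the mean square loss of the expected drift is exactly
\begin{equation}\label{eq:introloss}
1+\max_{0\le s\le T}\int_s^T\exp\left(\int_s^t(2a(\tau)+1)d\tau\right)dt,
\end{equation}
that is, one plus the maximum of the Fredholm kernel of \cite{AD} on the diagonal. Our main result, Theorem \ref{thm:minimax}, is that this number is a minimax value. \emph{Any rule whose mean square loss is smaller than \eqref{eq:introloss} has infinite loss for every cost that does not lie between two positive multiples of $x^2$.} No linearity or continuity of the rule is assumed. In contrast, the expected drift has finite loss precisely for the costs such that $F(x)/x^2$ is almost increasing, and for the remaining costs every linear rule has infinite loss (Theorem \ref{thm:equiv}). For $F(x)=|x|^p$ with $p>2$, no linear rule improves on the loss of the expected drift by more than a factor $\kappa_p$, which is independent of $a$ and $T$ and tends to $1$ as $p\downarrow2$ (Theorem \ref{thm:linear}). The best constant for linear rules, even when they are tailored to a finite-dimensional family of drifts, is thus infinite for $1\le p<2$, equals $1$ at $p=2$, and tends to \eqref{eq:introloss} as $p\downarrow2$.

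The reason is that a deterministic drift which shifts the mean of the solution by a function $b$ also creates a fluctuation. The shift costs $\int F(b)dt$, whereas the size of the fluctuation is an $L^2$ norm of $b$, whatever $F$ is. For suitable Gaussian drifts the problem becomes a trade-off between these two quantities, analogous to Peetre's $K$-functional (see \cite{KK} for near-minimizers of such functionals, and \cite{Pisier} for their link with simultaneous approximation). To handle linear rules we extract the diagonal of an operator by averaging over signs. This is a classical device of Banach space theory \cite[Section 1.c]{LT}, and our use of it is inspired by Rosenthal's work on spaces that combine $\ell^p$ and weighted $\ell^2$ norms \cite{Ros}.

The plan is the following. Section 2 collects some facts on Equation \eqref{eq:SDE} and defines the loss. Section 3 gives necessary conditions for the loss to be finite, and Section 4 proves that the resulting condition on $F$ is sufficient. Section 5 contains the minimax theorems. In Section 6 we discuss power costs, long time intervals and the examples of \cite{AD}. Two technical proofs are placed in the appendices.

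\section{The linear equation and the loss of an approximation rule}

\subsection{The linear equation}
Fix $T>0$, $a\in L^\infty(0,T)$ and an $\cF_t$-Brownian motion $W$ on a filtered probability space satisfying the usual conditions. For $0\le s\le t\le T$ set
\begin{equation*}
A(t)=\int_0^ta(\tau)d\tau,\qquad G(t)=e^{W(t)-t/2},\qquad \Phi(t,s)=e^{A(t)-A(s)}\frac{G(t)}{G(s)}.
\end{equation*}
The variable $\Phi(t,s)$ is independent of $\cF_s$ and
\begin{equation}\label{eq:momPhi}
\E[\Phi(t,s)^r]=e^{r(A(t)-A(s))+\frac{r(r-1)}{2}(t-s)}.
\end{equation}
We write $\Norm{\cdot}{p}$ for the norm of $L^p([0,T]\times\Omega)$, and $\E\xi$ for the function $t\mapsto\E[\xi(t)]$.

Let $\cD$ be the space of progressively measurable processes $z$ with $\int_0^T\E[z(t)^2]^{1/2}dt<\infty$. It contains $L^1(0,T)$ and the drifts considered in \cite{AD}. For $z\in\cD$, the solution of \eqref{eq:SDE} with $X(0)=0$ is
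\begin{equation*}
\cS z(t)=\int_0^t\Phi(t,s)z(s)ds
\end{equation*}
by \cite[Proposition 2.1]{AD}, and $X-X_u=\cS(z-u)$ for any initial value. By independence, $\cS z(t)$ is bounded in $L^2(\Omega)$ and $\E\cS z=M\E z$, where
\begin{equation*}
Mu(t)=\int_0^te^{A(t)-A(s)}u(s)ds.
\end{equation*}
The map $M$ is a bijection from $L^1(0,T)$ onto the absolutely continuous functions vanishing at $0$, with inverse $b\mapsto b'-ab$. We will use the following estimate \cite[Chapter 3, Lemma 4.2]{YZ}.

\begin{lem}\label{lem:mom}
Let $r\ge2$ and let $Y$ solve $dY=(aY+f)dt+(Y+g)dW$, $Y(0)=0$, with $f,g$ progressively measurable. Then
\begin{equation*}
\sup_{t\le T}\Norm{Y(t)}{L^r(\Omega)}\le C(r,a,T)\left(\int_0^T\Norm{f(t)}{L^r(\Omega)}dt+\Big(\int_0^T\Norm{g(t)}{L^r(\Omega)}^2dt\Big)^{1/2}\right).
\end{equation*}
\end{lem}

For $n\in L^2(0,T)$, let $Vn$ be the solution of
\begin{equation}\label{eq:V}
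dY=aYdt+(Y+n)dW,\qquad Y(0)=0.
\end{equation}
The map $V$ is linear. Let us also set
\begin{equation*}
P(s)=\int_s^Te^{2(A(t)-A(s))+t-s}dt,\qquad P^*=\max_{s\in[0,T]}P(s).
\end{equation*}
The function $P$ is continuous, positive on $[0,T)$ and zero at $T$. In the notation of \cite[Section 6]{AD}, $P(s)=k(s,s;a)$.

\begin{lem}\label{lem:V}
For $u\in L^1(0,T)$ we have $\cS u=Mu+VMu$. For $n\in L^2(0,T)$ we have $\E Vn=0$,
\begin{equation}\label{eq:V2}
\E[Vn(t)^2]=\int_0^te^{2(A(t)-A(s))+t-s}n(s)^2ds,\qquad \Norm{Vn}{2}^2=\int_0^TP(s)n(s)^2ds,
\end{equation}
and, for every $1\le r<\infty$,
\begin{equation}\label{eq:Vr}
\Norm{Vn(t)}{L^r(\Omega)}\le C(r,a,T)\Norm{n}{L^2(0,t)}.
\end{equation}
\end{lem}
\begin{proof}
The process $\cS u-Mu$ solves \eqref{eq:V} with $n=Mu$. Lemma \ref{lem:mom} with $g=n\one_{[0,t]}$ gives \eqref{eq:Vr}. For $Y=Vn$ we have $(\E Y)'=a\E Y$, so $\E Y=0$. It\^o's formula then gives $(\E Y^2)'=(2a+1)\E Y^2+n^2$, and \eqref{eq:V2} follows.
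\end{proof}

\subsection{Some properties of the running costs}
Throughout the paper, a \emph{cost} is a function $F:\R\to[0,\infty)$ such that
\begin{itemize}
\item[(\emph{H1})] $F$ is even and convex, and $F(x)=0$ if and only if $x=0$;
\item[(\emph{H2})] there is $D$ such that $F(2x)\le DF(x)$ for all $x$.
\end{itemize}
With $d=\log_2D\ge1$, these hypotheses give
\begin{equation}\label{eq:scale}
F(rx)\le rF(x)\quad(0\le r\le1),\qquad F(rx)\le Dr^dF(x)\quad(r\ge1),
\end{equation}
and $F(x+y)\le\frac D2(F(x)+F(y))$. Writing $x+y=(1-\tau)x+\tau(x+y/\tau)$ with $\tau$ small, we obtain the following inequality, familiar from \cite{BL}: for every $\gamma>0$,
\begin{equation}\label{eq:BL}
F(x+y)\le(1+\gamma)F(x)+C(\gamma)F(y).
\end{equation}
Put $\cI_F(\xi)=\E\int_0^TF(\xi(t))dt$. By Jensen's inequality,
\begin{equation}\label{eq:Jensen}
\cI_F(\E\xi)\le\cI_F(\xi),\qquad \cI_F(\xi-\E\xi)\le D\,\cI_F(\xi).
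\end{equation}
Unless otherwise indicated, $c$ and $C$ denote positive constants that depend only on $a$, $T$, the costs involved and the assumed bounds on the losses defined below.

\begin{lem}\label{lem:two}
For every cost $F$, every $n\in L^2(0,T)$ and every $t\in[0,T]$,
\begin{equation*}
cF\big(\Norm{n}{L^2(0,t)}\big)\le\E[F(Vn(t))]\le CF\big(\Norm{n}{L^2(0,t)}\big).
\end{equation*}
\end{lem}
\begin{proof}
Let $Y=Vn(t)$ and $y=\Norm{n}{L^2(0,t)}$, which we may assume positive. By \eqref{eq:scale}, $F(Y)\le D(1+|Y/y|^d)F(y)$, and \eqref{eq:Vr} gives the upper bound. By \eqref{eq:V2}, H\"older's inequality and \eqref{eq:Vr},
\begin{equation*}
cy^2\le\E[Y^2]\le\E[|Y|]^{2/3}\E[Y^4]^{1/3}\le C\E[|Y|]^{2/3}y^{4/3}.
\end{equation*}
Hence $\E[|Y|]\ge cy$. Jensen's inequality and \eqref{eq:scale} give the lower bound.
\end{proof}

To compare a cost with the square, define
\begin{equation*}
\theta_F(h,\varepsilon)=\frac{F(h\sqrt\varepsilon)}{\varepsilon F(h)},\qquad h>0,\quad 0<\varepsilon\le1.
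\end{equation*}
This is the ratio of the values of $F(x)/x^2$ at $h\sqrt\varepsilon$ and at $h$. By \eqref{eq:scale},
\begin{equation}\label{eq:thetabounds}
D^{-1}\varepsilon^{d/2}\le\theta_F(h,\varepsilon)\le\varepsilon^{-1}.
\end{equation}
The function $\theta_F$ is bounded if and only if $F(x)/x^2$ is \emph{almost increasing}, which means that
\begin{itemize}
\item[(\emph{H3})] there is $\Theta$ such that $F(x)/x^2\le\Theta F(y)/y^2$ whenever $0<x\le y$.
\end{itemize}
We assume (\emph{H3}) only where stated. We say that $F$ is \emph{comparable to the square} if $cx^2\le F(x)\le Cx^2$ on $\R$. Equivalently, $\theta_F$ is bounded above and away from zero.

\subsection{The approximation problem}
For $z\in\cD$ and $u\in L^1(0,T)$ we have $J_F[z,u]=\cI_F(\cS(z-u))\in[0,\infty]$. Let $J_F^*[z]$ be the infimum over $u$. We never need this infimum to be attained.

\begin{defn}
A rule is any map $R:\cD\to L^1(0,T)$. Its loss is
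\begin{equation*}
\rho_F(R)=\inf\{L\ge1:\ J_F[z,Rz]\le LJ_F^*[z]\text{ for all }z\in\cD\},
\end{equation*}
with $\inf\emptyset=\infty$. The loss $\rho_F(R;\cE)$ of a map defined on a subspace $\cE\subset\cD$ is defined in the same way. The linear constant of $F$ is
\begin{equation*}
\lambda_F=\sup_{\dim\cE<\infty}\ \inf\{\rho_F(R;\cE):\ R:\cE\to L^1(0,T)\text{ linear}\}.
\end{equation*}
\end{defn}

The rule $z\mapsto\E z$ is denoted by $\E$. When $F(x)=|x|^p$ we replace the subscript $F$ by $p$. Every linear rule satisfies $\rho_F(R)\ge\lambda_F$. A lower bound for $\lambda_F$ says more than this, since it also applies to linear maps designed for a known finite-dimensional family of drifts.

\section{Necessary conditions for a finite loss}

All our lower bounds come from one family of drifts. For $n\in L^\infty(0,T)$ and $k\in\mathbb N$, let
\begin{equation}\label{eq:test}
w_k[n](t)=k\int_{(t-1/k)^+}^tn(s)dW(s).
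\end{equation}
This is a continuous, adapted, centered Gaussian process, and it is linear in $n$. As $k\to\infty$, its approximation problem is described by
\begin{equation*}
K_F(n,b)=\cI_F(V(n-b)-b),\qquad K_F^*(n)=\inf_{b\in L^\infty(0,T)}K_F(n,b).
\end{equation*}
Equation \eqref{eq:Jensen} and the choices $b=n$ and $b=0$ give
\begin{equation}\label{eq:Kbounds}
\cI_F(b)\le K_F(n,b),\qquad \cI_F(V(n-b))\le DK_F(n,b),\qquad K_F^*(n)\le\min\{\cI_F(n),\cI_F(Vn)\}.
\end{equation}

\begin{lem}\label{lem:red}
Let $F$ be a cost and $0\ne n\in L^\infty(0,T)$. Then $K_F^*(n)>0$ and, as $k\to\infty$,
\begin{equation*}
\sup_{u\in L^1(0,T)}\left|\frac{J_F[w_k[n],u]}{K_F(n,Mu)}-1\right|\to0,\qquad J_F^*[w_k[n]]\to K_F^*(n).
\end{equation*}
\end{lem}
\begin{proof}
Suppose that $K_F(n,b_j)\to0$. By \eqref{eq:Kbounds} and Jensen's inequality, $b_j\to0$ in $L^1(0,T)$. By \eqref{eq:Kbounds} and Lemma \ref{lem:two}, $b_j\to n$ in $L^2(0,t)$ for every $t<T$. This forces $n=0$, so $K_F^*(n)>0$.

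Set $Z(t)=\int_0^tn\,dW$ and
\begin{equation*}
U_k(t)=\int_0^tw_k[n](s)ds-Z(t)=k\int_{(t-1/k)^+}^tZ(s)ds-Z(t).
\end{equation*}
Then $\sup_t\Norm{U_k(t)}{L^r(\Omega)}\le C(r,n)k^{-1/2}$ for every $r<\infty$. Let $\eta_k=\cS w_k[n]-Vn$. The process $Y=\eta_k-U_k$ solves
\begin{equation*}
dY=(aY+aU_k)dt+(Y+U_k)dW,\qquad Y(0)=0.
\end{equation*}
By Lemma \ref{lem:mom}, $\Norm{\eta_k}{r}\to0$ for every $r<\infty$. Since $F(x)\le C(|x|+|x|^d)$, we get $\cI_F(\eta_k)\to0$.

For $b=Mu$, Lemma \ref{lem:V} gives $\cS(w_k[n]-u)=V(n-b)-b+\eta_k$. By \eqref{eq:BL}, each of the numbers $J_F[w_k[n],u]$ and $K_F(n,b)$ is at most $1+\gamma$ times the other plus $C(\gamma)\cI_F(\eta_k)$. As $K_F(n,b)\ge K_F^*(n)>0$, the first limit follows.

Finally, every $b\in L^\infty(0,T)$ is the a.e.\ limit of a uniformly bounded sequence of Lipschitz functions vanishing at $0$. Along this sequence $K_F(n,\cdot)$ converges to $K_F(n,b)$, by \eqref{eq:BL} and Lemma \ref{lem:two}. Hence $\inf_uK_F(n,Mu)=K_F^*(n)$, and the second limit follows from the first.
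\end{proof}

\begin{cor}\label{cor:red}
Let $F$ and $H$ be costs and $L,L'<\infty$.
\begin{itemize}
\item[(a)] Suppose that a rule $R$ satisfies $\rho_F(R)<L$ and $\rho_H(R)<L'$. Then for every nonzero $n\in L^\infty(0,T)$ there is $b\in L^\infty(0,T)$ such that both $K_F(n,b)\le LK_F^*(n)$ and $K_H(n,b)\le L'K_H^*(n)$.
\item[(b)] Suppose that $\lambda_F<L$, and let $\cN$ be a finite set of nonzero elements of $L^\infty(0,T)$. Then there is a linear map $B:\operatorname{span}\cN\to L^\infty(0,T)$ such that $K_F(n,Bn)\le LK_F^*(n)$ for all $n\in\cN$.
\end{itemize}
\end{cor}
\begin{proof}
For (a), take $b=MR(w_k[n])$ with $k$ large. For (b), fix $L_0\in(\lambda_F,L)$ and choose for each $k$ a linear map $R_k$ on $w_k[\operatorname{span}\cN]$ with loss at most $L_0$. The convergence in Lemma \ref{lem:red} is uniform in $u$, so $Bn=MR_k(w_k[n])$ has the required property for $k$ large.
\end{proof}

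We will apply this corollary to functions supported on a short interval.

\begin{lem}\label{lem:needle}
Let $F$ be a cost, $\Delta=[s,s+\varepsilon]\subset[0,T]$, $h>0$ and $n=h\one_\Delta$. If $\beta$ is the average of $b\in L^\infty(0,T)$ over $\Delta$, then
\begin{gather*}
\varepsilon F(\beta)+(T-s-\varepsilon)F(\sqrt\varepsilon(h-\beta))\le CK_F(n,b),\\
K_F^*(n)\le\min\{\varepsilon F(h),\,C(T-s)F(h\sqrt\varepsilon)\}.
\end{gather*}
\end{lem}
\begin{proof}
Jensen's inequality gives $\cI_F(b)\ge\varepsilon F(\beta)$, and $\Norm{n-b}{L^2(0,t)}\ge\sqrt\varepsilon|h-\beta|$ for $t\ge s+\varepsilon$. Moreover, $\Norm{n}{L^2(0,t)}$ is at most $h\sqrt\varepsilon$ and vanishes for $t\le s$. Now use \eqref{eq:Kbounds} and Lemma \ref{lem:two}.
\end{proof}

The first necessary condition concerns arbitrary rules and two costs.

\begin{prop}\label{prop:twocosts}
If a rule has finite loss for both of the costs $F$ and $H$, then $\theta_F\le C(1+\theta_H)$.
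\end{prop}
\begin{proof}
Fix $h>0$ and $\varepsilon\in(0,1]$, and evaluate $\theta_F,\theta_H$ at $(h,\varepsilon)$. For $\varepsilon\le\delta\le T/2$, apply Corollary \ref{cor:red}(a) and Lemma \ref{lem:needle} with $s=T-2\delta$. We obtain $\beta\in\R$ such that
\begin{equation*}
\delta F(\sqrt\varepsilon(h-\beta))\le C\varepsilon F(h),\qquad \varepsilon H(\beta)\le C\delta H(h\sqrt\varepsilon).
\end{equation*}
Either $|h-\beta|\ge h/2$ or $|\beta|\ge h/2$. By (\emph{H2}), there is therefore $C_0\ge1$, independent of $h,\varepsilon,\delta$, such that
\begin{equation*}
\delta\theta_F\le C_0\qquad\text{or}\qquad 1\le C_0\delta\theta_H.
\end{equation*}
If $\theta_F<4C_0/T$ there is nothing to prove. Otherwise take $\delta=2C_0/\theta_F$, which lies in $[\varepsilon,T/2]$ by \eqref{eq:thetabounds}. The first alternative fails, so $\theta_F\le2C_0^2\theta_H$.
\end{proof}

For linear rules a single cost already gives an obstruction.

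\begin{prop}\label{prop:linnec}
If $F$ is a cost and $\lambda_F<\infty$, then $F$ satisfies (H3).
\end{prop}
\begin{proof}
Let $h>0$ and $\delta=N\varepsilon\le\min\{1,T/2\}$, with $N$ a positive integer. Divide $[T-2\delta,T-\delta]$ into intervals $\Delta_1,\dots,\Delta_N$ of length $\varepsilon$. Apply Corollary \ref{cor:red}(b), with $L=\lambda_F+1$, to the functions
\begin{equation*}
n_i=h\one_{\Delta_i}\quad(1\le i\le N),\qquad n_\sigma=\sum_{i=1}^N\sigma_in_i\quad(\sigma\in\{-1,1\}^N).
\end{equation*}
Let $\beta_i$ and $\beta_i^\sigma$ be the averages over $\Delta_i$ of $Bn_i$ and $Bn_\sigma$ respectively. By Lemma \ref{lem:needle},
\begin{equation}\label{eq:single}
\delta F(\sqrt\varepsilon(h-\beta_i))\le C\varepsilon F(h)\qquad\text{for every }i.
\end{equation}
On the other hand, Jensen's inequality, \eqref{eq:Kbounds}, Lemma \ref{lem:two} and \eqref{eq:scale} give
\begin{equation*}
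\varepsilon\sum_{i=1}^NF(\sigma_i\beta_i^\sigma)\le\cI_F(Bn_\sigma)\le L\,\cI_F(Vn_\sigma)\le C\delta F(h\sqrt\delta)\le C\delta^{3/2}F(h).
\end{equation*}
Since $B$ is linear, the average of $\sigma_i\beta_i^\sigma$ over $\sigma$ equals $\beta_i$. Averaging the last inequality and using convexity, we find an index $i$ with $F(\beta_i)\le C\sqrt\delta F(h)$.

Choose $\delta_0\le\min\{1,T/2\}$ such that $C\sqrt{\delta_0}\le1/D$. If $\delta\le\delta_0$, then $F(\beta_i)\le F(h/2)$, so $|\beta_i|\le h/2$, and \eqref{eq:single} yields $\delta\theta_F(h,\varepsilon)\le C$. For $\varepsilon\le\delta_0$ we can choose $N$ so that $\delta\in[\delta_0/2,\delta_0]$. For $\varepsilon>\delta_0$ we use \eqref{eq:thetabounds}. Hence $\theta_F$ is bounded.
\end{proof}

\section{Sufficient conditions for a finite loss}

We now show that the expected drift has finite loss under (\emph{H3}). Fix $z\in\cD$ and any competitor $u\in L^1(0,T)$. Put $\xi=\cS(z-u)$ and $m=\E\xi=M(\E z-u)$. By Lemma \ref{lem:V},
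\begin{equation}\label{eq:gap}
\cS(z-\E z)=\xi-\cS(\E z-u)=(\xi-m)-Vm.
\end{equation}

\begin{prop}\label{prop:suff}
We have $\rho_2(\E)\le1+P^*$. If a cost $F$ satisfies (H3), then $\rho_F(\E)<\infty$.
\end{prop}
\begin{proof}
Since $\Norm{\xi}{2}^2=\Norm{\xi-m}{2}^2+\Norm{m}{2}^2$, Equations \eqref{eq:gap} and \eqref{eq:V2} give
\begin{equation*}
\Norm{\cS(z-\E z)}{2}\le\Norm{\xi-m}{2}+\sqrt{P^*}\Norm{m}{2}\le\sqrt{1+P^*}\Norm{\xi}{2}.
\end{equation*}
For the second statement, by \eqref{eq:gap} and \eqref{eq:Jensen} it suffices to show that $\cI_F(Vm)\le C\cI_F(m)$. Suppose $m\ne0$ and let $y=\Norm{m}{2}/\sqrt{2T}$. Then $\int_{\{|m|\ge y\}}m^2dt\ge Ty^2$, and (\emph{H3}) gives
\begin{equation*}
\cI_F(m)\ge\frac{F(y)}{\Theta y^2}\int_{\{|m|\ge y\}}m(t)^2dt\ge\frac T\Theta F(y).
\end{equation*}
By Lemma \ref{lem:two} and \eqref{eq:scale}, $\cI_F(Vm)\le CF(\Norm{m}{2})\le CF(y)$, which completes the proof.
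\end{proof}

\begin{thm}\label{thm:equiv}
Let $F$ satisfy (H1) and (H2). The following statements are equivalent:
\begin{itemize}
\item[(i)] $F$ satisfies (H3);
\item[(ii)] $\rho_F(\E)<\infty$;
\item[(iii)] some linear rule has finite loss for $F$;
\item[(iv)] $\lambda_F<\infty$;
\item[(v)] some rule has finite loss both for $F$ and for the quadratic cost.
\end{itemize}
\end{thm}
\begin{proof}
Proposition \ref{prop:suff} shows that (i) implies (ii) and (v). Clearly (ii) implies (iii), and (iii) implies (iv). Proposition \ref{prop:linnec} shows that (iv) implies (i). Since $\theta_2\equiv1$, Proposition \ref{prop:twocosts} shows that (v) implies (i).
\end{proof}

\section{Minimax rules}

We can now answer the question posed in the introduction.

\begin{thm}\label{thm:minimax}
The mean square loss of the expected drift is $\rho_2(\E)=1+P^*$. Moreover, let $F$ satisfy (H1) and (H2), and suppose that $F$ is not comparable to the square. Then every rule $R$ with $\rho_F(R)<\infty$ satisfies
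\begin{equation}\label{eq:minimax}
\rho_2(R)\ge1+P^*.
\end{equation}
If $F$ satisfies (H3), the expected drift is one of these rules, and so it minimizes $\rho_2$ among them. If $F$ does not satisfy (H3), all of these rules have $\rho_2(R)=\infty$.
\end{thm}
\begin{proof}
Let us prove \eqref{eq:minimax}. Suppose that $\rho_F(R)<\infty$ and $\rho_2(R)<L<\infty$. By Theorem \ref{thm:equiv}, $\theta_F$ is bounded above. As $F$ is not comparable to the square, there are $h_j,\varepsilon_j$ with $\theta_F(h_j,\varepsilon_j)\to0$. By \eqref{eq:thetabounds}, $\varepsilon_j\to0$.

Choose $s<T$ with $P(s)=P^*$. For large $j$ put $\Delta_j=[s,s+\varepsilon_j]$ and $n_j=h_j\one_{\Delta_j}$. Corollary \ref{cor:red}(a) provides $b_j$ such that
\begin{equation*}
K_F(n_j,b_j)\le(\rho_F(R)+1)K_F^*(n_j),\qquad K_2(n_j,b_j)\le LK_2^*(n_j).
\end{equation*}
Let $\beta_j$ be the average of $b_j$ over $\Delta_j$. The first inequality and Lemma \ref{lem:needle} give $\varepsilon_jF(\beta_j)\le CF(h_j\sqrt{\varepsilon_j})$, that is,
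\begin{equation*}
\frac{F(\beta_j)}{F(h_j)}\le C\theta_F(h_j,\varepsilon_j)\to0.
\end{equation*}
By the second inequality in \eqref{eq:scale}, this forces $\beta_j/h_j\to0$.

For the quadratic cost, Lemma \ref{lem:V} and pointwise minimization give
\begin{equation*}
K_2(n,b)=\int_0^T\left(b^2+P(n-b)^2\right)dt,\qquad K_2^*(n)=\int_0^T\frac{P}{1+P}\,n^2dt.
\end{equation*}
Therefore
\begin{equation*}
\varepsilon_j(h_j-\beta_j)^2\min_{\Delta_j}P\le K_2(n_j,b_j)\le LK_2^*(n_j)\le L\frac{P^*}{1+P^*}\,\varepsilon_jh_j^2.
\end{equation*}
Dividing by $\varepsilon_jh_j^2$ and letting $j\to\infty$, we get $L\ge1+P^*$. This proves \eqref{eq:minimax}.

By Proposition \ref{prop:suff}, we may apply \eqref{eq:minimax} to $R=\E$ and $F(x)=x^4$. Together with the upper bound in that proposition, this gives $\rho_2(\E)=1+P^*$. The last two statements follow from Theorem \ref{thm:equiv}.
\end{proof}

\begin{rmk}
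Rules with mean square loss arbitrarily close to $1$ do exist. One takes a near-minimizer when $J_2^*[z]>0$, and $\E z$ when $J_2^*[z]=0$, in which case $J_2[z,\E z]=0$ by Proposition \ref{prop:suff}. Such rules have finite loss for every cost comparable to the square, so the hypothesis on $F$ cannot be dropped.

The proof of \eqref{eq:minimax} uses only the Gaussian drifts \eqref{eq:test}, which satisfy the assumptions of \cite{AD}. In particular, suppose that the quadratic problem is solved by the penalization method of \cite{AD}, accurately enough to come within a fixed factor $L<1+P^*$ of the infimum on these drifts. Then, on the same drifts, the ratio to the optimum is unbounded for every cost that is not comparable to the square.
\end{rmk}

Next we fix a single exponent $p>2$ and compare the expected drift with the other linear rules. Let $q=p/(p-1)$ and
\begin{equation*}
\nu_p=\sup\{\Norm{Vm}{p}:\ m\in L^p(0,T),\ \Norm{m}{p}=1\},
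\end{equation*}
which is finite by \eqref{eq:Vr}. We need two inequalities, whose proof is given in Appendix \ref{app:A}.

\begin{lem}\label{lem:Lp}
Let $p\ge2$ and $f\in L^p(0,T)$. If $\zeta\in L^p([0,T]\times\Omega)$ and $\E\zeta=0$, then
\begin{equation}\label{eq:split}
2^{2-p}\left(\Norm{f}{p}^p+\Norm{\zeta}{p}^p\right)\le\Norm{f+\zeta}{p}^p\le3^{p-2}\left(\Norm{f}{p}^p+\Norm{\zeta}{p}^p\right).
\end{equation}
If $\sigma:[0,T]\to\{-1,1\}$ is measurable, then
\begin{equation}\label{eq:signs}
\Norm{V(\sigma f)}{p}\le(p-1)\Norm{Vf}{p}.
\end{equation}
\end{lem}

\begin{thm}\label{thm:linear}
For every $p>2$,
\begin{equation}\label{eq:linear}
6^{2-p}(p-1)^{-2p}(1+\nu_p^q)^{p-1}\le\lambda_p\le\rho_p(\E)\le2^{p-2}(1+\nu_p^q)^{p-1}.
\end{equation}
In particular, $\rho_p(\E)\le\kappa_p\,\rho_p(R)$ for every linear rule $R$, where $\kappa_p=12^{p-2}(p-1)^{2p}$.
\end{thm}
\begin{proof}
By \eqref{eq:gap} and H\"older's inequality,
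\begin{equation*}
\Norm{\cS(z-\E z)}{p}^p\le\left(\Norm{\xi-m}{p}+\nu_p\Norm{m}{p}\right)^p\le(1+\nu_p^q)^{p-1}\left(\Norm{\xi-m}{p}^p+\Norm{m}{p}^p\right).
\end{equation*}
The upper bound follows from \eqref{eq:split}.

For the lower bound, let $L>\lambda_p$, and let $m\ne0$ now be a step function on a dyadic partition of $[0,T]$. Let $N$ be a large power of $2$, so that $m$ takes a constant value $m_i$ on each interval $\Delta_i$ of the partition into $N$ equal parts. We identify $\sigma\in\{-1,1\}^N$ with the function $\sum_i\sigma_i\one_{\Delta_i}$. Apply Corollary \ref{cor:red}(b) to all the functions $\one_{\Delta_i}$ and $\sigma m$.

By \eqref{eq:Kbounds} and \eqref{eq:Vr}, $\Norm{B\one_{\Delta_i}}{p}^p\le L\Norm{V\one_{\Delta_i}}{p}^p\le CN^{-p/2}$. By linearity, the average of $\sigma B(\sigma m)$ over $\sigma$ is
\begin{equation*}
g_N=\sum_{i=1}^Nm_i\one_{\Delta_i}B\one_{\Delta_i}.
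\end{equation*}
Thus $\Norm{g_N}{p}^p\le C(m)N^{1-p/2}$, which tends to $0$ because $p>2$. By \eqref{eq:split} and \eqref{eq:signs},
\begin{equation*}
LK_p^*(\sigma m)\ge K_p(\sigma m,B(\sigma m))\ge2^{2-p}(p-1)^{-p}\Norm{V(m-\sigma B(\sigma m))}{p}^p.
\end{equation*}
To bound the left-hand side, take $b=\tau\sigma m$ with $\tau\in[0,1]$ and use Lemma \ref{lem:Lp} again:
\begin{align*}
K_p^*(\sigma m)&\le3^{p-2}(p-1)^p\min_{0\le\tau\le1}\left(\tau^p\Norm{m}{p}^p+(1-\tau)^p\Norm{Vm}{p}^p\right)\\
&=3^{p-2}(p-1)^p\Norm{Vm}{p}^p\left(1+\Norm{Vm}{p}^q/\Norm{m}{p}^q\right)^{1-p}.
\end{align*}
Combining the two estimates, averaging over $\sigma$ and using convexity, we obtain
\begin{equation*}
L\ge6^{2-p}(p-1)^{-2p}\left(1+\frac{\Norm{Vm}{p}^q}{\Norm{m}{p}^q}\right)^{p-1}\frac{\Norm{V(m-g_N)}{p}^p}{\Norm{Vm}{p}^p}.
\end{equation*}
The last factor tends to $1$ as $N\to\infty$. Since dyadic step functions are dense in $L^p(0,T)$, the lower bound follows.
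\end{proof}

\section{Examples}

\subsection{Power cost functionals}
For $F(x)=|x|^p$ with $p\ge1$ we have $\theta_p(h,\varepsilon)=\varepsilon^{p/2-1}$. Hence the expected drift has finite loss if and only if $p\ge2$.

\begin{cor}
Let $1\le p<r<\infty$. A rule with finite loss for both exponents $p$ and $r$ exists if and only if $p\ge2$. Moreover,
\begin{equation*}
\lambda_p=\infty\quad(1\le p<2),\qquad \lambda_2=1,\qquad \lim_{p\downarrow2}\lambda_p=1+P^*.
\end{equation*}
\end{cor}
\begin{proof}
If $p\ge2$, the expected drift is such a rule. If $p<2$, then $\theta_p/(1+\theta_r)\to\infty$ as $\varepsilon\to0$, so Proposition \ref{prop:twocosts} excludes every rule. Theorem \ref{thm:equiv} gives $\lambda_p=\infty$ for $p<2$.

By \eqref{eq:V2}, $\nu_2^2=P^*$. The Riesz--Thorin theorem between the exponents $2$ and $4$ gives $\limsup_{p\downarrow2}\nu_p\le\nu_2$. Testing on a fixed bounded function gives $\liminf_{p\downarrow2}\nu_p\ge\nu_2$. The value of the limit then follows from \eqref{eq:linear}.

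Finally, let $\cE\subset\cD$ have finite dimension, and let $\Pi_0$ be the orthogonal projection of $L^2([0,T]\times\Omega)$ onto the closure of $\cS(L^1(0,T))$. Fix $\gamma>0$. Approximating $\Pi_0$ on a basis of $\{\cS(z-\E z):z\in\cE\}$, we find a linear map $Q$ from this space to $L^1(0,T)$ with $\Norm{\cS Q\zeta-\Pi_0\zeta}{2}\le\gamma\Norm{\zeta}{2}$. For the linear map $Rz=\E z+Q\cS(z-\E z)$, orthogonality and Proposition \ref{prop:suff} give
\begin{equation*}
J_2[z,Rz]\le J_2^*[z]+\gamma^2J_2[z,\E z]\le\left(1+\gamma^2(1+P^*)\right)J_2^*[z].
\end{equation*}
Hence $\lambda_2=1$.
\end{proof}

For $1<p<2$, the data used in the quadratic problem are still enough to achieve a finite loss, provided they are combined nonlinearly. The right-hand side of the Fredholm equation of \cite{AD} is
\begin{equation*}
\cZ_z(s)=\int_s^T\E[\Phi(t,s)\cS z(t)]dt.
\end{equation*}

\begin{prop}
For $1<p<2$ there is a rule $R$ with $\rho_p(R)<\infty$ such that $Rz$ depends only on the two functions $\E z$ and $\cZ_z$.
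\end{prop}
\begin{proof}
Let $\Pi$ be the orthogonal projection of $L^2([0,T]\times\Omega)$ onto the closure of $L^2(0,T)+\cS(L^1(0,T))$. We have $\langle\cS z,f\rangle=\int fM\E z\,dt$ for deterministic $f$, and $\langle\cS z,\cS u\rangle=\int u\cZ_z\,dt$. Thus $\Pi\cS z$ is determined by $\E z$ and $\cZ_z$.

By \eqref{eq:V2}, $V$ extends to an isometry on $L^2(P(s)ds)$. Lemma \ref{lem:V} then shows that $\Pi\xi=\E\xi+Vn$, where $n\in L^2(P(s)ds)$ satisfies $\int Pnb\,ds=\langle\xi,Vb\rangle$ for all $b\in L^2(0,T)$. Let $\tau<T$, and let $b$ be supported in $[0,\tau]$ with $\Norm{b}{2}=1$. Since $P(s)\ge c(T-s)$, H\"older's inequality and \eqref{eq:Vr} give
\begin{equation*}
\left|\int_0^\tau nb\,ds\right|=|\langle\xi,V(b/P)\rangle|\le C\int_0^T\frac{\Norm{\xi(t)}{L^p(\Omega)}}{\max\{T-t,T-\tau\}}dt.
\end{equation*}
The right-hand side therefore bounds $\Norm{n}{L^2(0,\tau)}$. The kernel $1/\max\{x,y\}$ defines the sum of the Hardy operator and its adjoint, which is bounded on $L^p(0,\infty)$. Using \eqref{eq:Vr} once more, we get $\Norm{\Pi\xi}{p}\le C\Norm{\xi}{p}$.

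Let $e(z)=\inf_u\Norm{\Pi\cS z-\cS u}{p}$. If $e(z)>0$, choose $Rz$, as a function of $\Pi\cS z$, with $\Norm{\Pi\cS z-\cS Rz}{p}\le2e(z)$. If $e(z)=0$, write $\Pi\cS z=m+Vn$ with $m=M\E z$. Along a minimizing sequence, $Mu_j\to m$ in $L^p$ by \eqref{eq:Jensen}, and $Mu_j\to n$ in $L^2(0,t)$ for all $t<T$ by Lemma \ref{lem:two}. Thus $n=m$ and $\Pi\cS z=\cS\E z$, and we take $Rz=\E z$. In both cases, since $\Pi\cS u=\cS u$,
\begin{equation*}
\Norm{\cS(z-Rz)}{p}\le\Norm{(I-\Pi)\cS(z-u)}{p}+2\Norm{\Pi\cS(z-u)}{p}\le C\Norm{\cS(z-u)}{p}
\end{equation*}
for every $u\in L^1(0,T)$.
\end{proof}

\subsection{Long time intervals}
For $p>2$, formula \eqref{eq:introloss} has an analogue up to constants. Set
\begin{equation*}
P_p(s)=\int_s^T\E[\Phi(t,s)^p]dt,\qquad P_p^*=\max_{s\in[0,T]}P_p(s).
\end{equation*}

\begin{prop}\label{prop:order}
For $p>2$ there is $C$, depending only on $p$ and $\Norm{a}{\infty}$, such that
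\begin{equation*}
C^{-1}(1+P_p^*)\le\lambda_p\le\rho_p(\E)\le C(1+P_p^*).
\end{equation*}
\end{prop}

The proof is in Appendix \ref{app:B}. If $a$ is constant, then $P_p^*=\int_0^Te^{\mu t}dt$ with $\mu=p\left(a+\frac{p-1}{2}\right)$. Hence, for $p>2$, both $\rho_p(\E)$ and $\lambda_p$ stay bounded as $T\to\infty$ exactly when $a<-(p-1)/2$. They have order $T$ at this threshold, and order $e^{\mu T}$ above it.

\subsection{Smooth costs that are quadratic near the origin}
The costs $\sqrt{1+x^2}-1$ and $\log\cosh x$ satisfy (\emph{H1}), (\emph{H2}) and the assumptions of \cite{AD}, but not (\emph{H3}). For them every linear rule has infinite loss, and so does every rule with finite mean square loss. The cost $x^2\log(e+x^2)$ satisfies (\emph{H1})--(\emph{H3}) and is not comparable to the square. Requiring a finite loss for this logarithmic perturbation is already enough to make the expected drift minimax in mean square.

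\subsection{The independence case and a dependence case}
If $z$ is independent of $W$ and $\xi=\cS(z-u)$, then $\cS(z-\E z)=\xi-\E[\xi\mid W]$. The conditional Jensen inequality gives $J_F[z,\E z]\le DJ_F^*[z]$ for every cost. With additive noise the gap process is $M(z-u)$, and \eqref{eq:Jensen} gives the same bound for all $z$. The failure of the expected drift in Theorem \ref{thm:equiv} thus requires both multiplicative noise and dependence between $z$ and $W$.

In the dependent example of \cite{AD} one has $a\equiv1$, $T=1$ and $z=G$. The Monte Carlo costs reported there for the expected drift and for a Galerkin approximation have ratio $0.1505/0.0577\approx2.6$. By Theorem \ref{thm:minimax}, the supremum of the ratio to the optimum over all drifts, for these $a$ and $T$, is
\begin{equation*}
1+\int_0^1e^{3t}dt=\frac{e^3+2}{3}\approx7.36.
\end{equation*}

\appendix

\section{Time reversal: proof of Lemma \ref{lem:Lp}}\label{app:A}

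\begin{proof}
Consider the maps $\xi\mapsto(\E\xi,\xi-\E\xi)$ and $(f,\xi)\mapsto f+\xi-\E\xi$, where a pair is regarded as a function on the disjoint union of $[0,T]$ and $[0,T]\times\Omega$. Both have norm $1$ on $L^2$. On $L^\infty$ their norms are at most $2$ and $3$ respectively. The Riesz--Thorin theorem gives \eqref{eq:split}.

Now fix $t$ and let $\widehat W(r)=W(t)-W(t-r)$ for $0\le r\le t$. This is a Brownian motion in its own filtration. With $\widehat G(r)=e^{\widehat W(r)-r/2}$ we have $\Phi(t,t-r)=e^{A(t)-A(t-r)}\widehat G(r)$. We claim that
\begin{equation}\label{eq:reverse}
Vf(t)=\int_0^t\Phi(t,t-r)f(t-r)d\widehat W(r),\qquad f\in L^2(0,T).
\end{equation}
Both sides are continuous from $L^2(0,T)$ to $L^2(\Omega)$, so we may assume $f=Mu$. The function $g(r)=e^{A(t)-A(t-r)}f(t-r)$ then satisfies $g(0)=f(t)$, $g(t)=0$ and $g'(r)=-e^{A(t)-A(t-r)}u(t-r)$. Integrating by parts,
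\begin{equation*}
\cS u(t)=-\int_0^tg'(r)\widehat G(r)dr=f(t)+\int_0^tg(r)\widehat G(r)d\widehat W(r).
\end{equation*}
Since $\cS u=f+Vf$, this proves \eqref{eq:reverse}.

Burkholder's inequality \cite{Bur} states that, for $p\ge2$, integrating a predictable process bounded by $1$ against a martingale starting at $0$ multiplies the $L^p$ norm of its terminal value by at most $p-1$. We apply it to the martingale in \eqref{eq:reverse} and the integrand $\sigma(t-r)$. This gives $\E[|V(\sigma f)(t)|^p]\le(p-1)^p\E[|Vf(t)|^p]$, and \eqref{eq:signs} follows by integration in $t$.
\end{proof}

\section{The norm of $V$: proof of Proposition \ref{prop:order}}\label{app:B}

The upper bound below is a continuous-time counterpart of an inequality of Damek, Lata\l a, Nayar and Tkocz \cite{DLNT} for sums of products of independent random variables.

\begin{proof}
By Theorem \ref{thm:linear}, it suffices to compare $1+\nu_p^p$ with $1+P_p^*$. In this proof the constants depend only on $p$ and $\Norm{a}{\infty}$.

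Let $m\in L^p(0,T)$, $\ell=p/2>1$ and $Q(t)=\int_0^t\Phi(t,s)^2m(s)^2ds$. By \eqref{eq:reverse} and the Burkholder--Davis--Gundy inequality, $\E[|Vm(t)|^p]\le C\E[Q(t)^\ell]$. We differentiate $s\mapsto\left(\int_0^s\Phi(t,\tau)^2m(\tau)^2d\tau\right)^\ell$ and use $\Phi(t,\tau)=\Phi(t,s)\Phi(s,\tau)$ to get
\begin{equation*}
Q(t)^\ell=\ell\int_0^t\Phi(t,s)^pm(s)^2Q(s)^{\ell-1}ds.
\end{equation*}
Put $\varphi(t,s)=\E[\Phi(t,s)^p]^{1/\ell}$, $r=\max\{1,\ell-1\}$ and $\alpha=p-2r>0$. Minkowski's inequality and \eqref{eq:momPhi} give
\begin{equation*}
\E[Q(s)^{\ell-1}]\le\Norm{Q(s)}{L^r(\Omega)}^{\ell-1}\le\left(\int_0^se^{-\alpha(s-\tau)}\varphi(s,\tau)m(\tau)^2d\tau\right)^{\ell-1}.
\end{equation*}
The variables $\Phi(t,s)$ and $Q(s)$ are independent, and $\varphi(t,s)\varphi(s,\tau)=\varphi(t,\tau)$. With $f(s)=\varphi(t,s)m(s)^2$, the inequalities of H\"older and Young therefore yield
\begin{equation*}
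\E[Q(t)^\ell]\le\ell\int_0^tf(s)\left(\int_0^se^{-\alpha(s-\tau)}f(\tau)d\tau\right)^{\ell-1}ds\le\ell\alpha^{1-\ell}\int_0^t\E[\Phi(t,s)^p]\,|m(s)|^pds.
\end{equation*}
Integrating in $t$, we obtain $\nu_p^p\le CP_p^*$.

Conversely, $P_p(s)\le C$ if $s\ge T-1$. If $s<T-1$, then $P_p(s)\le C(1+P_p(s+1))$, and we take $m=\one_{[s,s+1]}$. For $t\ge s+1$ we have $Vm(t)=\Phi(t,s+1)Vm(s+1)$, with independent factors. By \eqref{eq:V2},
\begin{equation*}
\nu_p^p\ge\E[Vm(s+1)^2]^{p/2}P_p(s+1)\ge e^{-p\Norm{a}{\infty}}P_p(s+1).
\end{equation*}
Hence $P_p^*\le C(1+\nu_p^p)$.
\end{proof}

\end{document}
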